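# Equilibrium transport with vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularizing bicausal optimal transport by a general $f$-divergence makes the problem time-inconsistent, and equilibrium transport has been proposed as its solution. We ask whether the equilibrium recovers bicausal optimal transport as the weight $\varepsilon$ of the divergence vanishes. For superlinear $f$, it does so for all continuous data on compact spaces if and only if $f$ satisfies the doubling condition. For $f(u)=u^\alpha$ and nondegenerate data with $T$ periods in dimension $d$, the bias has exact order $\varepsilon^{\kappa^T}$, where $\kappa=2/(2+d(\alpha-1))$. Under pre-commitment the order is $\varepsilon^{2/(2+dT(\alpha-1))}$. If $uf'(u)/f(u)$ grows like $(\log u)^b$, the limiting equilibrium is optimal in the last $\lceil 1/b\rceil$ periods only. It is independent before them, except that one period solves a capacity-constrained transport problem when $1/b$ is an integer.

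## 1 Introduction

Bicausal optimal transport (OT) compares the laws of two stochastic processes through couplings that respect the flow of information (Pflug and Pichler, 2012; Backhoff-Veraguas et al., 2017). In computations, one usually adds a small multiple $\varepsilon$ of a divergence from the independent coupling. For the Kullback–Leibler (KL) divergence, the regularized value converges to the original one as $\varepsilon\downarrow0$ (Eckstein and Pammer, 2024, Theorem 4.2).

Other $f$-divergences, notably the quadratic one, are attractive because they produce sparse plans. Their static theory is well developed. Building on Carlier et al. (2023), Eckstein and Nutz (2024) identified the rate $\varepsilon^{2/(2+d(\alpha-1))}$ for $f(u)=u^\alpha$. Cardoso-Perelló et al. (2026) found the exact constant for every $\alpha>1$, and Yang (2027) described the limiting local profiles for general $f$. In the static problem, the growth of $f$ affects the speed of convergence but not the limiting cost.

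Bayraktar and Han (2023) observed that such divergences break the dynamic programming principle in the bicausal problem. In the tradition of Strotz (1955) and Björk and Murgoci (2014), they replaced the optimizer by a subgame perfect equilibrium among successive selves, called equilibrium transport. They constructed it for the regularized objective on finite spaces with a fixed weight, and left the convergence of numerical methods open.

In this paper, we ask whether the regularized equilibrium approximates bicausal OT at all. One might expect so, since the only source of time inconsistency carries the factor $\varepsilon$. There are three regimes.

1. **Convergence.** The equilibrium cost converges for all data exactly when $f(2u)=O(f(u))$ as $u\to\infty$ (Theorem 3.1). The pre-committed cost always converges.
2. **Rates.** For power divergences, each period multiplies the exponent of $\varepsilon$ by the static exponent (Theorem 4.3). For quadratic regularization in dimension two, the bias has order $\varepsilon^{1/2^T}$, against $\varepsilon^{1/(T+1)}$ under pre-commitment.
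3. **Limits beyond doubling.** For a scale of superpolynomial generators, we identify the limit in every period (Theorem 5.2). The number of optimized periods does not grow with the horizon. At the critical exponents, the capacity-constrained OT of Korman and McCann (2015) appears, with an explicit capacity.

To our knowledge, this limit has not been studied before. Vanishing entropy is used to construct equilibria of time-inconsistent control problems in Bayraktar et al. (2023) and Wang et al. (2026). Our situation is the reverse: the limiting problem is time-consistent, and the regularizer creates the conflict. Zhang (2023) gave a control problem whose unique equilibrium is dominated by another control. Here a loss can persist even as its cause is given vanishing weight.

The main technical difficulty lies in Theorem 5.2. There, a constant-factor error in a density changes the penalty by an unbounded factor, so estimates of optimal values cannot simply be iterated. We combine a pointwise bound on the densities with a lower bound on the penalty that each self actually pays. Neither requires regularity of the equilibrium in the state.

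Section 2 defines the regularized equilibrium. Sections 3, 4 and 5 treat the three regimes, and Section 6 contains examples. The proofs are collected in Appendix A.

### 1.1 Notation

For $t=1,\dots,T$, let $\mathcal X_t$ and $\mathcal Y_t$ be compact metric spaces and put $\mathcal Z_t=\mathcal X_t\times\mathcal Y_t$. The space of histories is $\mathcal H_t=\mathcal Z_1\times\dots\times\mathcal Z_t$, with $\mathcal H_0$ a singleton. Let $\mu$ and $\nu$ be the laws of $x_{1:T}$ and $y_{1:T}$. For $h=(x_{1:t-1},y_{1:t-1})\in\mathcal H_{t-1}$, write
$$\mu_t^h=\mu(dx_t\mid x_{1:t-1}),\qquad \nu_t^h=\nu(dy_t\mid y_{1:t-1}),\qquad R_t^h=\mu_t^h\otimes\nu_t^h .$$
The $R_t^h$ are the kernels of $R=\mu\otimes\nu$. Let $\mathcal D_t(h)$ be the set of densities $q$ such that $qR_t^h$ belongs to the set of couplings $\Pi(\mu_t^h,\nu_t^h)$. The following assumption is always in force.

**Assumption 1.1.**

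(1) The kernels $\mu_t^h$ and $\nu_t^h$ are weakly continuous in $h$, and the cost $c:\mathcal H_T\to\mathbb R$ is continuous.

(2) The function $f:[0,\infty)\to\mathbb R$ is continuous and strictly convex, and $f(u)/u\to\infty$ as $u\to\infty$.

Set $D_f(\pi\|R)=\int f(d\pi/dR)\,dR$, with value $+\infty$ unless $\pi\ll R$. Adding an affine function to $f$ changes no minimizer, and an increasing affine change of $c$ only rescales $\varepsilon$. In general arguments we therefore take $f\ge0$, $0\le c\le1$ and $0<\varepsilon\le1$. The symbols $\lesssim$, $\asymp$, $O$ and $o$ refer to $\varepsilon\downarrow0$ and are uniform in the history. Their constants may depend on $T$.

### 1.2 Bicausal optimal transport

A plan $\pi$ is bicausal exactly when its successive kernels satisfy $\pi_t^h\in\Pi(\mu_t^h,\nu_t^h)$ almost surely. The least cost of a bicausal plan is $\mathcal W_{bc}=U_0$, where
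$$U_T=c,\qquad U_{t-1}(h)=\min_{\gamma\in\Pi(\mu_t^h,\nu_t^h)}\int U_t(h,z)\,\gamma(dz);$$
see Backhoff-Veraguas et al. (2017, Section 5). Each $U_t$ is continuous, by the stability of static OT on compact spaces.

Define the *regret* of a kernel by
$$r_t^h(\gamma)=\int U_t(h,z)\,\gamma(dz)-U_{t-1}(h)\ge0,$$
and write $r_t^h(q)$ when $\gamma=qR_t^h$. By telescoping, the *bias* of a bicausal plan is
$$\mathcal B(\pi):=\int c\,d\pi-\mathcal W_{bc}=\sum_{t=1}^T\int r_t^h(\pi_t^h)\,\pi(dh).\tag{1.1}$$
For $K\ge1$, the least regret under the capacity $K$ is
$$\bar r_t(h,K)=\min\{r_t^h(\gamma):\gamma\in\Pi(\mu_t^h,\nu_t^h),\ \gamma\le KR_t^h\}.\tag{1.2}$$

## 2 Equilibrium transport

### 2.1 Definition of the regularized equilibrium

The pre-committed plan $\pi^{\varepsilon,\mathrm{pre}}$ minimizes $\int c\,d\pi+\varepsilon D_f(\pi\|R)$ over bicausal plans. It exists and is unique, because these plans form a convex and weakly compact set (Eckstein and Pammer, 2024, Remark 2.3).

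Without commitment, each self applies this criterion to the conditional law of the future and controls only the next kernel. Consider Borel functions $p_t$ on $\mathcal H_t$ with $p_t(h,\cdot)\in\mathcal D_t(h)$. Put $L_t=p_{t+1}\cdots p_T$, with $L_T=1$. For $h\in\mathcal H_t$ and $u\ge0$, set
$$C_t(h)=\mathbb E_R[cL_t\mid h],\qquad F_t(h;u)=\varepsilon\,\mathbb E_R[f(uL_t)\mid h].\tag{2.1}$$
A self at $h\in\mathcal H_{t-1}$ who chooses $q\in\mathcal D_t(h)$, while the later selves follow $p$, pays
$$J_t^h(q)=\int\big[C_t(h,z)q(z)+F_t(h,z;q(z))\big]\,R_t^h(dz).$$
A kernel without a density has infinite cost.

**Definition 2.1.** The kernels $\pi_t^{\varepsilon,h}=p_t(h,\cdot)R_t^h$ form an *equilibrium transport* $\pi^\varepsilon$ if $p_t(h,\cdot)$ minimizes $J_t^h$ over $\mathcal D_t(h)$ for every $t$ and every $h\in\mathcal H_{t-1}$.

This is the notion of Bayraktar and Han (2023), with optimality required at every history, as in their extended dynamic programming equation. Histories of probability zero matter because a deviation from a sparse plan can reach them. The direct method shows that $\pi^\varepsilon$ is well defined.

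**Lemma 2.2.** *The equilibrium kernels exist and are unique. Moreover, $F_t(h;1)\le M:=T+f(1)$.*

Let $G_t=(C_t-U_t)+F_t(\cdot\,;1)$. Both summands are nonnegative, and Definition 2.1 gives
$$G_{t-1}(h)=\min_{q\in\mathcal D_t(h)}\Big\{r_t^h(q)+\int\big[(C_t-U_t)(h,z)\,q(z)+F_t(h,z;q(z))\big]R_t^h(dz)\Big\}.\tag{2.2}$$
In particular, $r_t^h(p_t)\le G_{t-1}(h)$.

### 2.2 Motivation

The following heuristic explains the results. Suppose that a density of height $m$ achieves regret $m^{-s}$, and let $\varphi(u)=f(u)/u$. The self who chooses period $t$ takes the later heights as given and balances
$$m_t^{-s}\approx\varepsilon\,\varphi(m_tm_{t+1}\cdots m_T).$$
The last self concentrates as much as in a static problem. This raises the price of concentration for every earlier self, an effect that the last self ignores. For the KL divergence, $\varphi=\log$ turns the product into a sum and the effect disappears. For faster growth, it compounds backward in time.

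## 3 The doubling case

We say that $f$ satisfies the *doubling condition* if $\limsup_{u\to\infty}f(2u)/f(u)<\infty$. This is the $\Delta_2$ condition, under which modular convergence and norm convergence agree in Orlicz spaces (Krasnosel'skii and Rutickii, 1961).

**Theorem 3.1.** *One always has $\mathcal B(\pi^{\varepsilon,\mathrm{pre}})\to0$. For a given $f$, the following are equivalent.*

*(a) $f$ satisfies the doubling condition.*

*(b) $\mathcal B(\pi^\varepsilon)\to0$ for every horizon and all spaces, marginals and costs satisfying Assumption 1.1.*

*(c) $\mathcal B(\pi^\varepsilon)\to0$ whenever $T=2$, $\mu=\nu$ is a product measure, and $c=d_1(x_1,y_1)+d_2(x_2,y_2)$, where $d_t$ is the metric of $\mathcal X_t=\mathcal Y_t$.*

When (a) fails, the proof gives a process whose bicausal distance to itself is zero, but whose first-period equilibrium coupling with itself becomes independent along a sequence $\varepsilon_n\downarrow0$.

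**Remark 3.2.** The Hellinger, Le Cam and Jensen–Shannon divergences are not superlinear, and take values in a bounded interval $[0,D]$. Each self can then choose a kernel of zero regret at a penalty of at most $\varepsilon D$. Hence any equilibrium has bias at most $TD\varepsilon$.

## 4 The power case

Rates require a quantitative relation between concentration and regret. The next assumption concerns only the unregularized problem.

**Assumption 4.1.** There are constants $s,\Lambda>0$ such that, for all $t$ and $h\in\mathcal H_{t-1}$,

(1) $\bar r_t(h,K)\le\Lambda K^{-s}$ for all $K\ge1$;

(2) there is a Borel function $E\ge0$ on $\mathcal Z_t$ with $r_t^h(q)=\int Eq\,dR_t^h$ for all $q\in\mathcal D_t(h)$, and $R_t^h(E\le\rho)\le\Lambda\rho^{1/s}$ for all $\rho>0$.

Typically, $E$ is the slack in the Kantorovich dual constraint. The static arguments of Carlier et al. (2023) give the following criterion, which is checked on examples in Section 6.

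**Lemma 4.2.** *Let $\mathcal X_t$ and $\mathcal Y_t$ be closed cubes in $\mathbb R^d$. Suppose that*

*(1) $\mu_t^h$ and $\nu_t^h$ have Lebesgue densities bounded by a constant $\Lambda_0$, and $\mu_t^h$ is concentrated on a unit cube $Q^h$ on which its density is at least $1/\Lambda_0$;*

*(2) $U_t(h,\cdot)$ is $C^2$, its first and second derivatives are continuous in $(h,z)$, and $D^2_{x_ty_t}U_t$ is everywhere invertible.*

*Then Assumption 4.1 holds with $s=2/d$.*

**Theorem 4.3.** *Suppose Assumption 4.1 holds. Let $f(u)=u^\alpha$ with $\alpha>1$, and put $\kappa=s/(s+\alpha-1)$. Then*

*(a) $r_t^h(\pi_t^{\varepsilon,h})\asymp\varepsilon^{\kappa^{T-t+1}}$ for every $t$, and consequently $\mathcal B(\pi^\varepsilon)\asymp\varepsilon^{\kappa^T}$;*

*(b) $\mathcal B(\pi^{\varepsilon,\mathrm{pre}})\asymp\varepsilon^{s/(s+(\alpha-1)T)}$.*

For $\alpha=d=2$, a bias of order $\delta$ thus requires $\varepsilon\asymp\delta^{2^T}$ in equilibrium, and only $\varepsilon\asymp\delta^{T+1}$ under pre-commitment.

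**Remark 4.4.** The loss can be removed by giving later selves larger weights. Fix $\delta\le1$, put $K=\delta^{-1/s}$, and let the self who chooses period $t$ use $\varepsilon_t=\delta K^{-(\alpha-1)(T-t+1)}$. Testing each objective with a minimizer of (1.2) gives, by backward induction,
$$C_t-U_t\lesssim\delta,\qquad \mathbb E_R[L_t^\alpha\mid h]\lesssim K^{(\alpha-1)(T-t)}.$$
The bias is then $O(\delta)$, which is the pre-committed rate for the weight $\varepsilon_1$.

## 5 The superpolynomial case

The counterexample behind Theorem 3.1 is tailored to $f$. We now keep the data regular and determine the limit when doubling fails.

**Assumption 5.1.** The function $f$ is $C^1$ on $[0,\infty)$, and $uf'(u)/f(u)\sim a(\log u)^b$ as $u\to\infty$, for some $a,b>0$.

An example is $f(u)=\int_0^u\exp\big(\tfrac a{1+b}\log^{1+b}(1+v)\big)\,dv$. Define
$$\tau=T-\lceil1/b\rceil,\qquad K_*=\begin{cases}\exp\big((s/a)^{1/b}\big)&\text{if }1/b\in\mathbb N,\\ 1&\text{otherwise.}\end{cases}$$

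**Theorem 5.2.** *Suppose Assumptions 4.1 and 5.1 hold, and let $1\le t\le T$.*

*(a) If $t>\tau$, the regret in period $t$ vanishes. More precisely, uniformly in $h$,*
$$\log\frac1{r_t^h(\pi_t^{\varepsilon,h})}\sim s\Big(\frac sa\Big)^{T-t}\Big(\frac{1+b}a\log\frac1\varepsilon\Big)^{\frac{1-(T-t)b}{1+b}}.$$

*(b) If $t<\tau$, or if $t=\tau$ and $1/b\notin\mathbb N$, then $\sup_h\|\pi_t^{\varepsilon,h}-R_t^h\|_{TV}\to0$.*

*(c) If $t=\tau$ and $1/b\in\mathbb N$, then for each $h$, every weak limit point of $\pi_\tau^{\varepsilon,h}$ solves (1.2) with capacity $K_*$.*

*(d) $\mathcal B(\pi^\varepsilon)\to0$ if and only if $(T-1)b<1$. Otherwise,*
$$\mathcal B(\pi^\varepsilon)\longrightarrow\sum_{t<\tau}\int\bar r_t(h,1)\,R(dh)+\int\bar r_\tau(h,K_*)\,R(dh)>0.$$

For instance, take $b=1$ and data as in Lemma 4.2. In the limit, the first $T-2$ periods are coupled independently, period $T-1$ is optimal under the capacity $e^{2/(ad)}$, and period $T$ is optimal. The capacity depends on the marginals and the cost only through the dimension.

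For faster growth, including $f(u)=e^u$, no precise asymptotics of $f$ are needed.

**Theorem 5.3.** *Suppose Assumption 4.1 holds, $f$ is $C^1$ on $[0,\infty)$, and $uf'(u)/(f(u)\log u)\to\infty$. Then $\sup_hr_T^h(\pi_T^{\varepsilon,h})\to0$, while $\sup_h\|\pi_t^{\varepsilon,h}-R_t^h\|_{TV}\to0$ for every $t<T$.*

## 6 Illustrative examples

Throughout this section, $c=\sum_t|x_t-y_t|^2$. Thus $\mathcal W_{bc}$ is the squared adapted Wasserstein distance.

### 6.1 Linear dynamics

Let $x_t=Ax_{t-1}+\xi_t$ and $y_t=Ay_{t-1}+\zeta_t$ in $\mathbb R^d$, with fixed initial states and i.i.d. noises. Suppose that $\xi_t$ takes values in $[0,1]^d$, with density bounded above and away from zero there, and that $\zeta_t$ has a bounded, compactly supported density.

By backward induction, $U_t$ is a quadratic polynomial with
$$D^2_{x_ty_t}U_t=-2\sum_{j=0}^{T-t}(A^j)^\top A^j.$$
Indeed, the coupling in each period affects only a bilinear form in $(\xi_t,\zeta_t)$, which does not involve the history. Hence Lemma 4.2 applies on sufficiently large cubes.

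For random walks ($A=I$) and $f(u)=u^\alpha$, the constant in Theorem 4.3 can be identified. Let $v(\eta)$ be the static regularized value between the two noise laws with weight $\eta$, minus their OT cost. Suppose in addition that these laws have continuous positive densities on the closures of bounded Lipschitz domains, and a Brenier potential in $C^2(\mathbb R^d)$ whose Hessian lies between positive multiples of the identity. Cardoso-Perelló et al. (2026, Theorem 2.1) show that $v(\eta)\sim\mathfrak A\eta^\kappa$, with an explicit $\mathfrak A\in(0,\infty)$.

In the noise variables, the one-period problems do not depend on the history. Thus $F_t(h;u)=\eta_tu^\alpha$ for constants $\eta_t$, with $\eta_T=\varepsilon$. Writing $n_t=T-t+1$, we have
$$r_t^h(p_t)+\eta_{t-1}=n_tv(\eta_t/n_t),$$
and $\eta_{t-1}/\eta_t=\int p_t^\alpha\,dR_t^h$ is a supergradient of the concave function $v$ at $\eta_t/n_t$. Bounding it by difference quotients gives $\eta_{t-1}\sim\kappa\mathfrak An_t^{1-\kappa}\eta_t^\kappa$. Therefore
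$$\mathcal B(\pi^\varepsilon)\sim\frac{1-\kappa}\kappa\prod_{t=1}^T\big(\kappa\mathfrak An_t^{1-\kappa}\big)^{\kappa^{t-1}}\;\varepsilon^{\kappa^T}.$$

### 6.2 Monotone Markov chains

Consider Markov chains on $[0,1]$ with conditional quantile functions $\Phi_t(x,\omega)$ and $\Psi_t(y,\omega)$. Suppose that these are $C^2$ and nondecreasing in the state, and that in $\omega$ they map $[0,1]$ onto itself with positive derivative.

Write $U_t=\sum_{j<t}|x_j-y_j|^2+u_t(x_t,y_t)$. If $u_t$ is $C^2$ with $\partial_{xy}u_t\le-2$, then the monotone coupling is optimal, and
$$u_{t-1}(x,y)=|x-y|^2+\int_0^1u_t\big(\Phi_t(x,\omega),\Psi_t(y,\omega)\big)\,d\omega$$
has the same two properties. Lemma 4.2 therefore applies with $d=1$.

### 6.3 Quadratic regularization on the circle

Let $\mu=\nu$ be uniform on $(\mathbb R/\mathbb Z)^T$, so that $\mathcal W_{bc}=0$, and take $f(u)=u^2$. Write $w_t=y_t-x_t\in[-\frac12,\frac12)$.

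Pointwise minimization shows that the one-period optimizer with weight $\eta$ has density $(\rho^2-w^2)_+/(2\eta)$, where $\rho^3=3\eta/2$, provided $\rho\le1/2$. Its cost is $\rho^2/5$. Its penalty $2\rho^2/5$ is the weight faced by the preceding self. Hence the equilibrium radii are
$$\rho_T=(3\varepsilon/2)^{1/3},\qquad \rho_t=\tfrac35\big(\tfrac53\rho_T\big)^{(2/3)^{T-t}},$$
provided $\rho_1\le1/2$. For $T=10$ and $\varepsilon=10^{-12}$, we obtain:

| $t$ | 10 | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho_t$ | 0.0001 | 0.002 | 0.013 | 0.047 | 0.111 | 0.194 | 0.283 | 0.363 | 0.430 | 0.480 |

The first self spreads each point over 96% of the circle, and the bias is $0.136$. The pre-committed density is $(\rho^2-|w_{1:10}|^2)_+/(2\varepsilon)$ with $\rho\approx0.114$, and its bias is $0.009$.

## A Proofs of results

We use the following form of Brown and Purves (1973, Corollary 1). Consider a real Borel function on a Borel subset of a product of Polish spaces. If the sections of this set are nonempty and compact, and the function is lower semicontinuous on each, then it has a Borel selection of minimizers.

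### A.1 The doubling case

**Proof of Lemma 2.2.** Suppose the kernels after period $t$ have been constructed, with $F_t(\cdot\,;1)\le T-t+f(1)$. By (2.1), $F_t$ is Borel. In $u$, it is lower semicontinuous, convex, and strictly convex where finite. Jensen's inequality gives $F_t\ge\varepsilon f$.

The sublevel sets of $J_t^h$ are therefore convex, closed in $L^1(R_t^h)$ by Fatou's lemma, and uniformly integrable. They are weakly compact in $L^1$, and hence compact for the weak convergence of measures. Since $J_t^h(1)\le T-t+1+f(1)$, there is a unique minimizer, and $F_{t-1}(h;1)\le J_t^h(1)$ obeys the required bound.

The martingale construction of Radon–Nikodym derivatives gives a density of the $R_t^h$-absolutely continuous part of $\gamma$ that is jointly Borel in $(h,\gamma,z)$. Thus $J_t^h(\gamma)$ is Borel on the closed set $\{(h,\gamma):\gamma\in\Pi(\mu_t^h,\nu_t^h)\}$. The selection theorem, applied to $\arctan J_t^h(\gamma)$, gives a Borel choice of $p_t$. ∎

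We also use the block approximation of Carlier et al. (2017). Let $\gamma\in\Pi(\mu_t^h,\nu_t^h)$ have zero regret. Partition $\mathcal X_t$, up to a null set, into finitely many Borel sets $Q_i$ of masses $m_i=\mu_t^h(Q_i)>0$. Then
$$\gamma'=\sum_im_i^{-1}\,\mu_t^h|_{Q_i}\otimes\gamma(Q_i\times\cdot\,)\tag{A.1}$$
is a coupling with density at most $\max_im_i^{-1}$. Taking cells of small diameter and using the uniform continuity of $U_t$, we get
$$\bar r_t(h,K)\downarrow0\quad\text{as }K\uparrow\infty,\ \text{for every }h.\tag{A.2}$$

**Proof of Theorem 3.1.** Minimizers of (1.2) can be selected measurably in $h$. Given $\delta>0$, use (A.2) and dominated convergence to choose capacities $K_1,\dots,K_T$ successively, so that each term of (1.1) is at most $\delta$ for the plan built from these minimizers. This plan has bounded density. Hence $\limsup\mathcal B(\pi^{\varepsilon,\mathrm{pre}})\le T\delta$, which proves the first assertion.

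*(a) implies (b).* For every $K\ge1$, doubling and convexity give a constant $A_K$ such that $f(qu)\le A_K(1+f(u))$ for all $u\ge0$ and $0\le q\le K$. Thus $F_t(\cdot\,;q)\le A_K(\varepsilon+G_t)$ for such $q$. By (2.2),
$$G_{t-1}(h)\le\bar r_t(h,K)+(K+A_K)\int G_t(h,z)\,R_t^h(dz)+A_K\varepsilon .$$
We have $G_t\le1+M$ and $G_T=\varepsilon f(1)$. If $G_t\to0$ pointwise, let $\varepsilon\downarrow0$ and then $K\uparrow\infty$ to see that $G_{t-1}\to0$ pointwise. Finally, $\mathcal B(\pi^\varepsilon)\le G_0$.

Clearly (b) implies (c).

*(c) implies (a).* Subtract a supporting line, so that $f\ge0=f(1)$ and $f$ increases on $[1,\infty)$. Suppose doubling fails. Then $\limsup_{u\to\infty} f(\theta u)/f(u)=\infty$ for every $\theta>1$, since a finite bound could be iterated.

Put $\beta_n=1/n!$. Choose integers $1=m_0<m_1<\cdots$, each dividing the next, such that for $n\ge1$,
$$\frac{f(m_n)}{m_n}\ge\max\{1,f(0)\},\qquad f\big((1+\tfrac1n)m_n\big)\ge\frac n{\beta_{n+1}}f(m_n).\tag{A.3}$$
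To do so, take a sufficiently large $u$ with $f((1+\frac1{2n})u)\ge nf(u)/\beta_{n+1}$, and round it down to a multiple of $m_{n-1}$.

Let $\mathcal X_1=\{0,1\}$ with the discrete metric. Let $\mathcal X_2=\prod_{n\ge1}\{1,\dots,m_n/m_{n-1}\}$, with $d_2(x,y)=\beta_n$ when $x$ and $y$ first differ in coordinate $n$. Let $\mu=\nu$ be the product of the uniform measures.

Let $B_n$ be the set of pairs in $\mathcal Z_2$ that agree in the first $n$ coordinates. Then $R_2(B_n)=1/m_n$. We have $d_2\le\beta_{n+1}$ on $B_n$ and $d_2\ge\beta_n$ outside it.

Take $\varepsilon_n=\beta_{n+1}m_n/f(m_n)\to0$. In the last period, the density $m_n1_{B_n}$ has $d_2$-cost plus penalty at most $3\beta_{n+1}$. The optimizer $p_2$, which does not depend on $z_1$, therefore gives $B_n$ a mass $w_n\ge1-3/(n+1)$, and $F_1(1)\le3\beta_{n+1}$. By Jensen's inequality on $B_n$ and (A.3),
$$F_1(u)\ge\frac{\varepsilon_n}{m_n}f(uw_nm_n)\ge n\qquad\text{whenever }uw_n\ge1+\tfrac1n .$$
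On the other hand, $\frac14F_1(\max p_1)\le J_1(p_1)\le J_1(1)\le4$. Hence $\max p_1\to1$, and the first-period coupling tends to the independent one. Since $\mathcal W_{bc}=0$, it follows that $\mathcal B(\pi^{\varepsilon_n})\to1/2$. ∎

### A.2 The power case

**Proof of Lemma 4.2.** We follow the two arguments of Carlier et al. (2023), with constants independent of $h$. Write $W=U_t(h,\cdot)$, and let $B$ bound the norms of $DW$, $D^2W$ and $(D^2_{xy}W)^{-1}$ for all $h$. Let $\gamma$ be an optimal coupling. Take continuous Kantorovich potentials $\psi_1,\psi_2$ with $\psi_1(x)=\min_y[W(x,y)-\psi_2(y)]$. Then $E=W-\psi_1\oplus\psi_2\ge0$ represents the regret and vanishes $\gamma$-a.e.

*Condition (1).* The function $v(x)=B|x|^2/2-\psi_1(x)$ is convex and Lipschitz, uniformly in $h$. We have $\nabla\psi_1(x)=\nabla_xW(x,y)$ for $\gamma$-a.e. $(x,y)$. For two such points, Taylor's formula gives
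$$0\le E(x',y)+E(x,y')\le(\nabla v(x)-\nabla v(x'))\cdot(x-x').$$
Divide $Q^h$ into $n^d$ equal cubes $Q_i$ with centers $x_i$. The coupling (A.1) has density at most $\Lambda_0n^d$, and
$$r_t^h(\gamma')\le\frac{\Lambda_0^3n^d}2\sum_i\iint_{Q_i^2}(\nabla v(x)-\nabla v(x'))\cdot(x-x')\,dx\,dx'=\Lambda_0^3\sum_i\int_{Q_i}\nabla v(x)\cdot(x-x_i)\,dx.$$
For a convex function on an interval $I$ with midpoint $x_I$, integration by parts gives $\int_Iv'(x)(x-x_I)\,dx\le|I|^2\operatorname{osc}_I(v')/8$. Summing along coordinate lines, we obtain
$$r_t^h(\gamma')\le\frac{\Lambda_0^3\,d\operatorname{Lip}(v)}{4n^2}.$$
Take $n=\lfloor(K/\Lambda_0)^{1/d}\rfloor$ if $K\ge\Lambda_0$, and use the independent coupling otherwise.

*Condition (2).* Cover $\mathcal Z_t$ by a bounded number of products of cubes, on each of which $D^2_{xy}W$ is within $1/(2B)$ of one of its values $H$. On such a piece put $w=-Hy$. For two of its points at which $E\le\rho$,
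$$-2\rho\le W(x,y')+W(x',y)-W(x,y)-W(x',y')\le(x-x')\cdot(w-w')+\tfrac12|x-x'||w-w'|.$$
If $x+w=x'+w'$, this forces $|x-x'|\le2\sqrt\rho$. The change of variables $(x,y)\mapsto(x,x+w)$ has Jacobian at least $B^{-d}$ in absolute value, and uniformly bounded range. By Fubini's theorem, $\{E\le\rho\}$ has Lebesgue measure at most a constant times $\rho^{d/2}$. The density bounds finish the proof. ∎

From now on, Assumption 4.1 holds. It implies that small regret forces concentration.

**Lemma A.1.** *Let $q\in\mathcal D_t(h)$, $\gamma=qR_t^h$ and $r=r_t^h(q)$. For all $K,\rho>0$,*
$$\gamma(q\le K)\le\Lambda K\rho^{1/s}+r/\rho.\tag{A.4}$$
*In particular, $r>0$ and $\gamma(q>\lambda r^{-1/s})\ge1/2$, where $\lambda=4^{-1-1/s}/\Lambda$.*

*Proof.* We have $\gamma(q\le K)\le KR_t^h(E\le\rho)+\gamma(E>\rho)$, and Markov's inequality gives (A.4). If $r=0$, letting $\rho\downarrow0$ would give $\gamma(q\le K)=0$ for every $K$, which is impossible. Now take $\rho=4r$ and $K=\lambda r^{-1/s}$. ∎

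**Proof of Theorem 4.3.** (a) Here $F_t(h;u)=\eta_t(h)u^\alpha$, with $\eta_t=F_t(\cdot\,;1)$. Put $\delta_t=\varepsilon^{\kappa^{T-t}}$. We show by backward induction that
$$\delta_t\lesssim\eta_t\le G_t\lesssim\delta_t.$$
This is clear for $t=T$. Assume it for $t$, and let $K=\delta_{t-1}^{-1/s}$, so that $\delta_tK^{\alpha-1}=\delta_{t-1}$. Testing (2.2) with a minimizer of (1.2) gives
$$G_{t-1}\lesssim K^{-s}+\delta_t+\delta_tK^{\alpha-1}\lesssim\delta_{t-1}.$$
Thus $\eta_{t-1}(h)$ and $r=r_t^h(p_t)$ are both $O(\delta_{t-1})$. By Lemma A.1,
$$\eta_{t-1}(h)=\int\eta_t\,p_t^{\alpha-1}\,d\pi_t^{\varepsilon,h}\gtrsim\delta_t\,r^{-(\alpha-1)/s}=\delta_{t-1}\Big(\frac{\delta_{t-1}}r\Big)^{(\alpha-1)/s}.$$
The upper bound on $r$ now gives $\eta_{t-1}\gtrsim\delta_{t-1}$, and the upper bound on $\eta_{t-1}$ gives $r\gtrsim\delta_{t-1}$. This completes the induction, and (1.1) yields $\mathcal B(\pi^\varepsilon)\asymp\delta_0$.

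(b) Put $\delta=\varepsilon^{s/(s+(\alpha-1)T)}$, $\pi=\pi^{\varepsilon,\mathrm{pre}}$, $L=d\pi/dR$ and $\beta=\mathcal B(\pi)$. Compare $\pi$ with the plan that solves (1.2) with $K=\delta^{-1/s}$ in every period. This gives
$$\beta+\varepsilon\int L^\alpha\,dR\lesssim\delta.$$
Under $\pi$, we have $L=q_1\cdots q_T$ with $q_t(h,\cdot)\in\mathcal D_t(h)$ almost surely. In particular $\beta>0$. Integrate (A.4) over the histories and sum over $t$, with $\rho=4\beta$ and $K=\lambda\beta^{-1/s}/T$. We find $\sum_t\pi(q_t\le K)\le1/2$, so $\pi(L>K^T)\ge1/2$. Hence $\varepsilon\beta^{-(\alpha-1)T/s}\lesssim\delta$, which is $\beta\gtrsim\delta$. ∎

### A.3 The superpolynomial case

We begin with two one-period estimates. Fix $t$ and $h$ and drop them from the notation. Let $p\in\mathcal D$ minimize
$$J(q)=\int\big[C(z)q(z)+F(z;q(z))\big]\,R(dz),$$
with $J(p)<\infty$. Here $0\le C\le1$, and $F(z;\cdot)$ is convex and nondecreasing with $F(z;0)=0$. We write $F'$ for its right derivative.

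The first estimate uses a four-point exchange, as in cyclical monotonicity. Gvalani and Koch (2026) use such exchanges to locate the support of static regularized plans.

**Lemma A.2.** *If $K>0$, $F(z;5)\le1$ and $F(z;K)\ge5K$ for all $z$, then $p\le2K$ almost everywhere.*

*Proof.* The slope of $F(z;\cdot)$ is at most $1$ on $[0,4]$ and at least $5$ beyond $K$. Put $\gamma=pR$, and let $m$ be the restriction of $\gamma\otimes\gamma$ to
$$\{((x,y),(x',y')):p(x,y)>2K,\ p(x,y')\le3,\ p(x',y)\le3\}.$$
For $\gamma$-a.e. $(x,y)$, each of the last two conditions fails with probability at most $1/3$, by the marginal constraints and Markov's inequality. Thus the total mass satisfies $|m|\ge\gamma(p>2K)/3$.

Let $\rho_1,\rho_2,\sigma_1,\sigma_2$ be the $R$-densities of the images of $m$ under $(x,y)$, $(x',y')$, $(x,y')$ and $(x',y)$. Then
$$\rho_1\le p1_{\{p>2K\}},\qquad\rho_2\le p,\qquad\sigma_1,\sigma_2\le1_{\{p\le3\}}.$$
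The exchange preserves both marginals, so $\tilde p=p+(\sigma_1+\sigma_2-\rho_1-\rho_2)/2$ belongs to $\mathcal D$.

Subtracting $\rho_1/2$ lowers the penalty by at least $5|m|/2$. Subtracting $\rho_2/2$ next does not raise it. Adding $(\sigma_1+\sigma_2)/2$ then raises it by at most $|m|$. The linear term rises by at most $|m|$. Hence $J(\tilde p)\le J(p)-|m|/2$, and $m=0$. ∎

**Lemma A.3.** *Let $q\in\mathcal D$ with $q\le K$, and suppose $\sup_zF(z;K)<\infty$. Then*
$$\int C(p-q)\,dR\le\int_{\{p<K\}}F'(z;p)\,q\,dR.\tag{A.5}$$
*If also $0<K_0\le K$ and $uF'(z;u)\le AF(z;u)$ for all $z$ and $u\in[K_0,K]$, then*
$$\int C(p-q)\,dR\le A\sup_z\frac{F(z;K_0)}{K_0}+\frac{AK}{K_0}\int F(z;p)\,dR.\tag{A.6}$$

*Proof.* Compare $p$ with $p+\sigma(q-p)$ for $0<\sigma\le1$. The penalty does not increase on $\{p\ge q\}$. On $\{p<q\}$, its difference quotients in $\sigma$ are bounded by $F(z;K)$ and decrease to $F'(z;p)(q-p)$ as $\sigma\downarrow0$. This proves (A.5).

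For (A.6), use $F'(z;p)\le AF(z;K_0)/K_0$ on $\{p\le K_0\}$, together with $\int q\,dR=1$. On $\{K_0<p<K\}$, use $F'(z;p)q\le AF(z;p)K/K_0$. ∎

For the rest of the appendix, subtract from $f$ its tangent at zero, so that $f(0)=f'(0)=0$. Since $f$ is superlinear, this preserves the hypotheses of Theorems 5.2 and 5.3. Put $\varphi(u)=f(u)/u$ and $g(v)=\log\varphi(e^v)$. Both are increasing, and $1+g'(\log u)=uf'(u)/f(u)$.

With $S_t=\log L_t$, define the penalty per unit mass
$$P_t(h;k)=e^{-k}F_t(h;e^k)=\varepsilon\,\mathbb E_{\pi^\varepsilon}\big[e^{g(k+S_t)}\mid h\big].$$
It is nondecreasing in $k$ and satisfies
$$P_{t-1}(h;k)=\int P_t\big(h,z;k+\log p_t(h,z)\big)\,\pi_t^{\varepsilon,h}(dz),\qquad P_{t-1}(h;0)\le\min\{M,G_{t-1}(h)\}.\tag{A.7}$$
Call period $t$ *frozen* if $\inf_{h\in\mathcal H_t}P_t(h;\delta)\to\infty$ for every $\delta>0$.

**Lemma A.4.** *If period $t$ is frozen, then $\sup_h\|\pi_j^{\varepsilon,h}-R_j^h\|_{TV}\to0$ for all $1\le j\le t$.*

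*Proof.* By (A.7), $\pi_t^{\varepsilon,h}(p_t>e^\delta)\le M/\inf P_t(\cdot\,;\delta)\to0$. Hence
$$\int|p_t-1|\,dR_t^h=2\int(p_t-1)_+\,dR_t^h\le2(e^\delta-1)+o(1).$$
This proves the claim for $j=t$. Also $\pi_t^{\varepsilon,h}(p_t\le e^{-\delta/2})\le e^{-\delta/2}$, so (A.7) gives
$$P_{t-1}(h;\delta)\ge(1-e^{-\delta/2})\inf P_t(\cdot\,;\delta/2).$$
Thus period $t-1$ is frozen too, and we conclude by induction. ∎

Under Assumption 5.1, $g'(v)\sim av^b$ as $v\to\infty$. For small $\varepsilon$, define $\ell$, $N$ and $k_t$ by
$$g(\ell)=\log\frac1\varepsilon,\qquad N=a\ell^b,\qquad k_t=\ell\Big(\frac sN\Big)^{T-t}=\Big(\frac sa\Big)^{T-t}\ell^{\,1-(T-t)b}.$$
Then $\ell^{1+b}\sim\frac{1+b}a\log\frac1\varepsilon$ and $Nk_{t-1}=sk_t$. For $t>\tau$, the number $k_t$ is a multiple of a positive power of $\ell$, so $\log N=o(k_t)$. Moreover, $k_\tau\to\log K_*$.

**Lemma A.5.** *Suppose Assumption 5.1 holds and $\inf_h\log P_t(h;0)\ge-O(\ell)$. Then, uniformly in $k\ge0$,*
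$$P_t(h;k)\ge\tfrac12P_t(h;0)\,e^{(1-o(1))Nk}.\tag{A.8}$$
*Suppose also that $S_t\le(1+o(1))\ell$ almost surely given each $h$, and let $0\le\bar k=o(\ell)$. Then, uniformly for $0\le k\le k'\le\bar k$ and $1\le u\le e^{\bar k}$,*
$$P_t(h;k')\le2P_t(h;k)\,e^{(1+o(1))N(k'-k)},\qquad uF_t'(h;u)\lesssim NF_t(h;u).\tag{A.9}$$

*Proof.* Let $\ell_0=(1-N^{-1/2})\ell$. We have $g'\ge(1-o(1))N$ on $[\ell_0,\infty)$, and $g'=(1+o(1))N$ on any interval $[\ell_0,(1+o(1))\ell]$. For small $\varepsilon$, therefore,
$$\varepsilon e^{g(\ell_0)}=e^{-(1+o(1))\sqrt N\ell}\le\tfrac12P_t(h;0).\tag{A.10}$$
So the event $\{S_t\ge\ell_0\}$ contributes at least half of $P_t(h;0)$. On this event, $g(k+S_t)\ge g(S_t)+(1-o(1))Nk$. This gives (A.8).

Under the additional hypothesis,
$$g(k'+S_t)\le g(\max\{k+S_t,\ell_0\})+(1+o(1))N(k'-k).$$
Exponentiating, integrating and using (A.10), we obtain the first part of (A.9). By convexity, $uF_t'(h;u)\le NF_t(h;e^{1/N}u)$. The second part follows from the first, applied with $\bar k+1/N$ in place of $\bar k$. ∎

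**Proof of Theorem 5.2.** For $t>\tau$, we prove by backward induction that, uniformly in $h\in\mathcal H_{t-1}$,
$$\log p_t(h,\cdot)\le(1+o(1))k_t\quad R_t^h\text{-a.e.},\tag{A.11}$$
$$r_t^h(p_t),\ G_{t-1}(h)\text{ and }P_{t-1}(h;0)\text{ all equal }e^{-(1+o(1))sk_t}.\tag{A.12}$$
The induction also carries three properties of $F_t$, for every fixed $\theta\in(0,1/2)$:

(i) $k_t^{-1}\log\sup P_t(\cdot\,;(1-\theta)k_t)\to-\infty$;

(ii) $\inf P_t(\cdot\,;(1+\theta)k_t)\to\infty$;

(iii) for $\log u\in[k_t/2,2k_t]$, we have $\sup F_t(\cdot\,;u)<\infty$ and $uF_t'(\cdot\,;u)\lesssim NF_t(\cdot\,;u)$.

For $t=T$, properties (i)–(iii) follow from $k_T=\ell$, $\log P_T(k)=g(k)-g(\ell)$ and $g'(v)\sim av^b$.

*Step 1: properties (i)–(iii) imply (A.11) and (A.12).* For small $\varepsilon$,
$$0\le C_t-U_t\le e^{-2sk_t}.$$
Indeed, the difference vanishes if $t=T$. Otherwise it is at most $G_t=e^{-(1+o(1))Nk_t}$, by (A.12) for $t+1$.

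Put $K_\pm=e^{(1\pm\theta)k_t}$ and $r=r_t^h(p_t)$. Since $k_t\to\infty$, properties (i) and (ii) allow us to apply Lemma A.2 with $K=K_+$. As $\theta$ is arbitrary, this proves (A.11). Lemma A.1 then gives
$$r\ge e^{-(1+o(1))sk_t}.\tag{A.13}$$
Testing (2.2) with a minimizer of (1.2) at capacity $K_-$ gives
$$G_{t-1}(h)\le\Lambda K_-^{-s}+e^{-2sk_t}+\sup P_t(\cdot\,;\log K_-)\lesssim e^{-(1-\theta)sk_t}.$$
Since $r$ and $P_{t-1}(h;0)$ are at most $G_{t-1}(h)$, only the lower bound on $P_{t-1}(h;0)$ remains.

Let $q$ solve (1.2) at capacity $K_+$. By (A.13), for small $\varepsilon$,
$$\int C_t\,(p_t-q)\,dR_t^h\ge r-\Lambda K_+^{-s}-e^{-2sk_t}\ge r/2.$$
By (iii), inequality (A.6) applies with $K_0=K_-$, $K=K_+$ and $A\lesssim N$. Hence
$$r\lesssim N\sup P_t(\cdot\,;\log K_-)+Ne^{2\theta k_t}P_{t-1}(h;0).$$
The first term is $o(r)$, by (i), (A.13) and $\log N=o(k_t)$. Thus $P_{t-1}(h;0)\ge e^{-(s+2\theta+o(1))k_t}$. As $\theta$ is arbitrary, (A.12) follows.

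*Step 2: passage to period $t-1$.* By (A.11) for the periods $t,\dots,T$,
$$S_{t-1}\le(1+o(1))(k_t+\dots+k_T)=(1+o(1))\ell .$$
By (A.12), $\log P_{t-1}(h;0)=-(1+o(1))Nk_{t-1}$. Here $Nk_{t-1}=sk_t$ tends to infinity and is $O(\ell)$. Both parts of Lemma A.5 therefore apply at $t-1$. For any $\bar k=o(\ell)$, they give
$$\log P_{t-1}(h;k)=N(k-k_{t-1})+o\big(N(k+k_{t-1})\big),\qquad0\le k\le\bar k.\tag{A.14}$$
If $t-1>\tau$, take $\bar k=2k_{t-1}$. Then (A.14) and (A.9) give (i)–(iii) at $t-1$. This completes the induction and proves (a).

*Step 3: period $\tau$.* Suppose $\tau\ge1$. Step 2 with $t=\tau+1$ shows that (A.9) holds at $\tau$ and that, for every fixed $k\ge0$,
$$\log P_\tau(h;k)=N\big(k-\log K_*+o(1)\big).\tag{A.15}$$
Also $\sup(C_\tau-U_\tau)\to0$, by (A.12). If $1/b\notin\mathbb N$, then $K_*=1$, period $\tau$ is frozen, and Lemma A.4 proves (b).

Now let $1/b\in\mathbb N$, so that $K_*>1$. For $K>K_*$, (A.7) and (A.15) give
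$$\sup_h\pi_\tau^{\varepsilon,h}(p_\tau>K)\to0.\tag{A.16}$$
Hence every weak limit point $\gamma$ of $\pi_\tau^{\varepsilon,h}$ satisfies $\gamma\le K_*R_\tau^h$.

For $1\le K<K_*$, (2.2) and (A.15) give $r_\tau^h(p_\tau)\le\bar r_\tau(h,K)+o(1)$. Mixing a minimizer at capacity $K_*$ with $R_\tau^h$ shows that $\bar r_\tau(h,K)\to\bar r_\tau(h,K_*)$ as $K\uparrow K_*$. Since $U_\tau$ is continuous, $\gamma$ is optimal at capacity $K_*$. This proves (c).

*Step 4: the periods before a critical period.* Let $1/b\in\mathbb N$ and $\tau\ge2$. By (A.16) and Lemma A.1, for small $\varepsilon$ and all $h$,
$$r_\tau^h(p_\tau)\ge r_0:=\Big(\frac\lambda{2K_*}\Big)^s.$$
Fix $K\ge1$ with $\Lambda K^{-s}\le r_0/4$, and let $q$ solve (1.2) at capacity $K$. Then $\int C_\tau(p_\tau-q)\,dR_\tau^h\ge r_0/2$ for small $\varepsilon$. By (A.9), inequality (A.6) applies with $K_0=1$ and $A\lesssim N$. Thus
$$r_0\lesssim N\sup P_\tau(\cdot\,;0)+NK\,P_{\tau-1}(h;0).$$
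The first term tends to zero by (A.15), so $P_{\tau-1}(h;0)\gtrsim1/N$. By (A.8), for every $\delta>0$,
$$P_{\tau-1}(h;\delta)\gtrsim N^{-1}e^{N\delta/2}\to\infty.$$
Period $\tau-1$ is frozen, and Lemma A.4 completes the proof of (b).

*Step 5: the bias.* The condition $(T-1)b<1$ is equivalent to $\tau\le0$. In that case, (a) and (1.1) give $\mathcal B(\pi^\varepsilon)\to0$.

Suppose $\tau\ge1$. By (b), the law of $z_{1:\tau-1}$ under $\pi^\varepsilon$ converges in total variation to its law under $R$. By (a)–(c), the bounded functions $h\mapsto r_t^h(p_t)$ converge to $\bar r_t(h,1)$ for $t<\tau$, to $\bar r_\tau(h,K_*)$ for $t=\tau$, and uniformly to zero for $t>\tau$. Passing to the limit in (1.1) gives the formula in (d). The limit is positive by Lemma A.1. ∎

**Proof of Theorem 5.3.** Write $p=p_T(h,\cdot)$ and $r=r_T^h(p)$. By (2.2), $r\le\Lambda K^{-s}+\varepsilon\varphi(K)$ for every $K\ge1$. Hence $r\to0$ uniformly in $h$.

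Put $u_0=\lambda r^{-1/s}$ and $K=(2\Lambda/r)^{1/s}$. Let $q$ solve (1.2) at capacity $K$, so that its regret is at most $r/2$. Fix $\delta>0$. Convexity gives $f'(u)\le(1-e^{-\delta})^{-1}\varphi(e^\delta u)$. Splitting the integral in (A.5) at $p=u_0$, we obtain
$$r\lesssim\varepsilon\varphi(e^\delta u_0)+\frac K{u_0}I,\qquad I:=\varepsilon\int_{\{p>u_0\}}\varphi(e^\delta p)\,d\pi_T^{\varepsilon,h}.$$
The first term is at most $2I$ by Lemma A.1, and $K/u_0$ is a constant. Thus $I\gtrsim r$.

Since $g'(v)/v\to\infty$, we have $\varphi(e^\delta u)\ge u^{2s}\varphi(u)$ for large $u$. Consequently,
$$P_{T-1}(h;2\delta)\ge u_0^{2s}I\gtrsim1/r\to\infty$$
uniformly in $h$. Period $T-1$ is frozen, and Lemma A.4 finishes the proof. ∎
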